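# Paired Serial Dictatorship Without Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A university that assigns courses and dorms by two serial dictatorships can let students trade priority in one queue for priority in the other. Gao (2025) shows that an equilibrium of such a mechanism is Pareto efficient and envy-free if its allocation is deterministic. For almost all capacities, that hypothesis fails unless everyone can have a first choice. We remove it by changing the mechanism: each student first draws a slightly random budget, then divides it among real-valued signals, one per pick. With a continuum of students and arbitrary strict preferences over bundles, an equilibrium exists, and every equilibrium is ordinally efficient, ordinally envy-free, and ex-post envy-free up to one good. When budgets are close enough, Gao's deterministic allocations remain equilibrium outcomes, so that theorem is a special case. When students take one course, additive budgets are, up to relabeling, the only smooth trade-off between the two signals that guarantees efficiency. We also give an explicit error bound for finitely many students and signals.

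**Keywords:** Combinatorial Allocation, Serial Dictatorship, Tie-Breaking. **JEL Codes:** D47.

## 1 Introduction

Assigning bundles without money usually forces a choice between good outcomes and a manageable procedure. Competitive equilibrium with nearly equal incomes is fair and efficient, but the designer must collect preferences over all bundles and solve for prices. Serial dictatorship needs neither step. However, a single queue lets early students take the best of everything, while independent queues for courses and dorms leave gains from trade unused.

Gao (2025) proposes a middle course, *paired serial dictatorship* (PSD). Each student sends a signal that moves her forward in one queue and back in the other. Theorem 1 of that paper states that an equilibrium is Pareto efficient and envy-free whenever tie-breaking has no effect on the allocation. This requires every scarce good to run out exactly between two groups of students, which is a knife-edge event (Proposition 3).

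Can linked queues be efficient and fair in every economy? This paper shows that they can, with a continuum of students who have strict preferences. In *lottery-first paired serial dictatorship* (LPSD), a student learns a lottery number $b\in[1,1+\epsilon]$ before she signals. If she takes one course, she may choose any $s\in[0,b]$ and be ranked by $s$ for courses and by $b-s$ for dorms. If she takes up to $k$ courses, she divides $b$ among $k+1$ picks. The designer only sorts signals and runs the queues.

Our main result, Theorem 1, shows that for small $\epsilon$ an equilibrium exists and every equilibrium is efficient, envy-free before the lottery, and envy-free up to one good after it. It needs neither determinism nor separability between courses and dorms, and it implies Gao's theorem.

The theorem concerns a modified mechanism, and some modification is unavoidable: in the example below, every equilibrium of PSD is inefficient however many signals it offers. There is also little freedom in the repair. With one course per student, a smooth trade-off between the two signals guarantees efficiency if and only if it is additive after relabeling (Theorem 2). With two courses per student, picking a whole schedule at once can make efficiency require that half the students receive nothing (Proposition 4).

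Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the welfare results, including a variant that is efficient in expected utility. Section 5 treats finite markets and Section 6 concludes. Appendix A constructs the queues and characterizes equilibria, and Appendix B contains the remaining proofs.

### 1.1 A Motivating Example

There is a unit mass of students, one course $c$, and two dorms $d_1,d_2$. Each good has capacity $1/3$. Utilities are additive, and the two types below are equally common.

| | $c$ | $d_1$ | $d_2$ |
|---|---|---|---|
| Course-minded | 2 | 1 | 12 |
| Dorm-minded | 1 | 2 | 12 |

Take any equilibrium of PSD with any finite signal space, and consider the group of positive mass whose signal puts it first in the dorm queue. If its mass were below $1/3$, anyone could obtain at least $12$ by joining it. This is impossible, since average utility is at most $16/3$. So the group exhausts $d_2$. Joining it is worth at least $4$, while picking after it is worth at most $3$. Hence everyone joins, and the two tie-breaking lotteries decide everything.

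With independent lotteries, $2/9$ of students get two goods and $2/9$ get none. Moreover, a mass $1/9$ is course-minded and holds only $d_1$, while a mass $1/18$ is dorm-minded and holds only $c$. Any two such students gain from a swap.

Now run LPSD with budgets in $[1,1.3]$. Students with $b\ge1.2$ send $1.2$ in the dorm market and take $d_2$. The others send $1$ in the market they care about and take $c$ or $d_1$. All three goods fill exactly, and nobody can reach two of them. This is an equilibrium in which everyone receives one good and no gains from trade remain.

## 2 Related Literature

The closest paper is Gao (2025). Besides introducing PSD, it reads signals as a currency, suggests dividing a budget among several markets, and separately simulates richer signals and tie-breaking before signaling. Our mechanism builds on those suggestions, for which that paper proves no efficiency guarantee. Abdulkadiroğlu, Che and Yasuda (2015) earlier used signals to influence tie-breaking in school choice.

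The allocations we obtain come from the pseudo-market literature. Hylland and Zeckhauser (1979) price lotteries, and Budish (2011) derives envy-freeness up to one good from nearly equal budgets. Nguyen, Teytelboym and Vardi (2025) introduce *competitive equilibrium from random incomes* and prove that it exists and has the three welfare properties in Theorem 1. That concept and those price arguments are theirs and Budish's, and we repeat the arguments for a continuum. Their mechanisms collect rankings of all bundles and compute prices. Echenique, Erlanson and Vakarova (2026) achieve exact feasibility and efficiency in finite economies, using reported types and advance knowledge of a limiting economy. What is new here is that two queues, given none of this information, have exactly the random-income allocations as their equilibrium outcomes, along with the results on which queue rules can guarantee efficiency. The cost, shared with PSD, is that students must anticipate when goods run out, whereas those direct mechanisms come with truth-telling guarantees in large markets.

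Our equilibrium analysis also has precedents in bidding games. With money, pure equilibria of simultaneous first-price auctions correspond to Walrasian equilibria, which need not exist (Bikhchandani, 1999; Hassidim et al., 2011). Sönmez and Ünver (2010) explain why course bids should be kept separate from rankings, as they are here. Tokarski (2026) implements an equal-income equilibrium by letting unit-demand agents choose which lottery to enter. We describe continuum queues by closing times and cutoffs, following Che and Kojima (2010) and Azevedo and Leshno (2016).

Finally, the cycles in the proof of Theorem 2 are a form of the cancellation conditions for additive representations (Debreu, 1960; Scott, 1964). The budget constraint in Theorem 3 is the one used in General Lotto games (Hart, 2008).

## 3 Model

Students form the interval $\mathcal I=[0,1]$ with Lebesgue measure. The goods are finite nonempty sets $\mathcal C$ of courses and $\mathcal D$ of dorms, and good $g$ has capacity $q(g)>0$. A *bundle* contains at most $k\ge1$ courses and at most one dorm, and may be empty. Taking $k=|\mathcal C|$ leaves schedules unrestricted. Let $X$ be the set of bundles. Student $i$ maximizes the expectation of $u_i:X\to\mathbb R$, and we assume:

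- **(A1) Measurability.** For each $x$, the map $i\mapsto u_i(x)$ is measurable.
- **(A2) Strictness.** No student is indifferent between two bundles.

Gao's theorem also needs strictness, since an indifferent student may occupy a dorm that someone else wants. Preferences are *separable* if $u_i(C,d)=v_i(C)+w_i(d)$. We assume separability only where we say so.

An *allocation* $\pi$ measurably gives each student a lottery $\pi_i$ over $X$. It is *feasible* if total enrollment in each $g$ is at most $q(g)$. Individual randomness averages out: formally, the realized population is the product of $\mathcal I$ with the space of individual draws. All statements ignore null sets.

In PSD, each student sends a signal in $\{1,\dots,S\}$. Students then pick their favorite available schedules in decreasing order of signal and their favorite available dorms in increasing order. Ties are broken uniformly at random after signals are sent.

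Given $\epsilon>0$, LPSD proceeds as follows:

1. Each student draws a budget $b$ uniformly from $[1,1+\epsilon]$ and observes it.
2. She has $k$ course turns and one dorm turn. She gives each turn a nonnegative signal, and these signals sum to at most $b$.
3. She gives each turn a ranked list, possibly empty, of goods in its market. No good appears on two of her lists.
4. Each market serves turns in decreasing order of signal, breaking ties uniformly at random. A turn receives the first good on its list that still has room, if there is one.

Equilibrium means Nash equilibrium, pure or mixed, with strategies that may depend on the budget. The mechanism never posts prices, but prices describe its equilibria.

**Definition 1.** Given prices $p\ge0$, write $p(x)=\sum_{g\in x}p(g)$. Student $i$'s *demand* $x_i(b)$ is her favorite bundle with $p(x)\le b$. Prices *clear the market* if the mass demanding each $g$ is at most $q(g)$, with equality when $p(g)>0$.

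**Proposition 1 (Signals as Prices).** *Market-clearing prices exist. The equilibrium outcomes of LPSD are exactly those in which, for some market-clearing $p$, every student receives her demand. If $k=1$ and preferences are separable, each such outcome arises in an equilibrium with truthful lists and signals of the form $(s,b-s)$.*

The price of a good is the signal at which it runs out. A student's budget almost never equals the price of a bundle, so she can secure any affordable bundle by signaling slightly above its prices. Thus ties may occur, but in equilibrium they do not determine what she gets.

## 4 Welfare

We begin with the reach of Gao's theorem. An allocation is *deterministic* if every student's lottery is degenerate.

**Proposition 2 (Deterministic Equilibria Are Competitive).** *Suppose preferences are separable and an equilibrium of PSD is deterministic. Then there are prices $p\ge0$, positive only for full goods, at which every student holds her favorite bundle costing at most $1$. They can be chosen so that every bundle costing more than $1$ costs more than $1+(k+1)^{-|\mathcal D|}$.*

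In PSD a schedule is only as hard to get as its most contested course, so additive prices are not immediate. The proof makes course prices grow so quickly that one course at any level costs more than $k$ courses at lower levels.

**Proposition 3 (Determinism Is Rare).** *Fix separable preferences. For all capacity vectors outside a finite union of hyperplanes, and for every $S$, any deterministic equilibrium of PSD gives every student her first-choice bundle.*

### 4.1 Efficiency and Fairness in Every Equilibrium

We compare lotteries as in Bogomolnaia and Moulin (2001). One lottery *dominates* another for student $i$ if it weakly first-order stochastically dominates it in her ranking of bundles.

A feasible allocation is *ordinally efficient* if no different feasible allocation dominates it for every student. The realized assignment is then Pareto efficient, because an ex-post improvement would produce dominating lotteries. An allocation is *ordinally envy-free* if $\pi_i$ dominates $\pi_j$ for $i$, for all $i,j$. A realized assignment is *envy-free up to one good* if any envy can be removed by deleting one good from the envied bundle.

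**Theorem 1.** *Let $0<\epsilon\le1/k$. In every economy satisfying (A1) and (A2), LPSD has an equilibrium, and every equilibrium is:*

1. *ordinally efficient, and hence ex-post Pareto efficient;*
2. *ordinally envy-free;*
3. *ex-post envy-free up to one good.*

*If preferences are separable and $\epsilon\le(k+1)^{-|\mathcal D|}$, then every deterministic equilibrium allocation of PSD, for any $S$, is an equilibrium allocation of LPSD.*

For a deterministic allocation, property 2 is ordinary envy-freeness. The last sentence therefore recovers Gao's theorem, with Pareto efficiency strengthened to ordinal efficiency. Exact ex-post envy-freeness cannot be required in general: if everyone wants one scarce dorm and nothing else, any efficient assignment creates envy.

### 4.2 Other Ways of Linking the Queues

Let $k=1$. A *smooth rule* is a continuously differentiable $F:\mathbb R_+^2\to\mathbb R$ with positive partial derivatives, such that $F(0,0)<1$ and $F$ eventually exceeds $1+\epsilon$ along both axes. Under this rule, a student with budget $b$ may send any course signal $s$ and dorm signal $t$ with $F(s,t)\le b$. LPSD uses $F(s,t)=s+t$.

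**Theorem 2 (Only Additive Rules Work).** *For a smooth rule $F$, the following are equivalent:*

1. *In every economy with $k=1$, every equilibrium is ex-post Pareto efficient.*
2. *There are strictly increasing functions $f_c,f_d,h$, with $f_c(0)=f_d(0)=0$, such that for all $s,t\ge0$ and $b\in(1,1+\epsilon)$,*
$$F(s,t)\le b\iff f_c(s)+f_d(t)\le h(b).$$

*The equivalence also holds if statement 1 is restricted to separable preferences.*

A single trade-off curve can always be straightened by relabeling signals, which helps explain why the deterministic case needs no such condition. A lottery creates many curves, and one relabeling must straighten them all. Otherwise, students facing different exchange rates can trade around a cycle.

For $k\ge2$, LPSD departs from PSD by handing out courses one at a time. The *whole-schedule variant* instead gives each student one dorm turn and one course turn, whose list ranks entire schedules. The two signals sum to at most $b$.

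**Proposition 4 (Whole Schedules).**

1. *The whole-schedule variant has an equilibrium. Every equilibrium is ordinally envy-free and admits no ex-post Pareto improvement that preserves the mass of students holding each schedule.*
2. *There is an economy with $k=2$ and identical separable preferences in which, whatever the two orders, serial dictatorship over whole schedules and over dorms is Pareto efficient only if half the students receive every good and the rest receive none.*

So the early lottery already eliminates all gains from exchanging intact schedules and dorms. What remains are trades that split a schedule, and no way of ordering students can always remove those while limiting envy to one good.

### 4.3 Ex-Ante Efficiency

Ordinal efficiency does not rule out gains from trading risks. To capture those, replace step 1 of LPSD by letting each student choose the distribution of her own nonnegative budget, subject to a mean of at most $1$.

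**Theorem 3 (Self-Chosen Lotteries).** *In every economy satisfying (A1) and (A2), this mechanism has an equilibrium, and every equilibrium is Pareto efficient and envy-free in expected utility.*

Gao's ex-ante result assumes common values and one course per student, and compares mechanisms with a given signal space. Theorem 3 allows arbitrary strict preferences and compares all feasible allocations. It gives up the ex-post envy bound, because realized budgets may be far apart.

## 5 Finite Markets

Now suppose there are $n\ge2$ students with strict utilities in $[0,1]$, and $m$ goods with integer capacities. Budgets are independent and privately observed. Signals must be multiples of $\delta>0$, where $(k+1)\delta\le\epsilon\le1/k$. Since LPSD only hands out available seats, it never exceeds a capacity. Put
$$\Gamma=k\big(1+\sqrt{n\ln n}\big).$$

**Theorem 4 (Finite Students and Signals).** *This game has a Bayes–Nash equilibrium. For every such equilibrium, there are prices $p\ge0$ at which each good with a positive price has at most $\Gamma$ empty seats in expectation, and*
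$$\frac1n\sum_{i=1}^n\mathbb E\,\big|u_i(\hat x_i)-u_i(x_i(b_i))\big|\le\frac{(k+1)\delta}{\epsilon}+\frac{3m\Gamma}{n},$$
*where $\hat x_i$ is the bundle student $i$ receives and $x_i(b_i)$ is her demand at $p$.*

For fixed $m,k,\epsilon$, a grid of order $\sqrt n$ signals gives an error of $O(\sqrt{\ln n/n})$, uniformly over preferences, capacities and equilibria. If each student's utilities for distinct bundles differ by at least $\gamma$, the expected share of students who miss their demand is at most the bound divided by $\gamma$. By the price arguments for Theorem 1, the remaining students cannot reach a Pareto improvement by exchanging their seats, and they envy one another by at most one good.

## 6 Conclusion

Randomization need not make linked serial dictatorships inefficient. In a continuum economy with strict preferences, it is enough to reveal the lottery first and let students divide an additive budget among individual picks. Every equilibrium is then efficient and ordinally envy-free, whether or not it is deterministic.

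Two questions remain. First, we do not show that students can learn an equilibrium from past closing times. Second, we do not know whether the rate in Theorem 4 is the best that a queue-based mechanism can achieve.

## References

Abdulkadiroğlu, A., Y.-K. Che and Y. Yasuda (2015). Expanding "choice" in school choice. *American Economic Journal: Microeconomics* 7.

Aumann, R. (1965). Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications* 12.

Aumann, R. (1976). An elementary proof that integration preserves uppersemicontinuity. *Journal of Mathematical Economics* 3.

Azevedo, E. and J. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Bikhchandani, S. (1999). Auctions of heterogeneous objects. *Games and Economic Behavior* 26.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100.

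Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119.

Che, Y.-K. and F. Kojima (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica* 78.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Echenique, F., A. Erlanson and A. Vakarova (2026). Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

Gao, E. (2025). Simple paired combinatorial assignment. arXiv:2501.02686.

Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory* 36.

Hassidim, A., H. Kaplan, Y. Mansour and N. Nisan (2011). Non-price equilibria in markets of discrete goods. arXiv:1103.3950.

Hylland, A. and R. Zeckhauser (1979). The efficient allocation of individuals to positions. *Journal of Political Economy* 87.

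McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Nguyen, T., A. Teytelboym and S. Vardi (2025). Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1.

Sönmez, T. and M. U. Ünver (2010). Course bidding at business schools. *International Economic Review* 51.

Tokarski, F. (2026). Targeting without transfers. arXiv:2602.00487.

## Appendix A: Mechanism Details and Equilibrium

Fix a measurable strategy profile and one market. Write $\nu(>s)$, $\nu(=s)$ and $\nu(\ge s)$ for the masses of turns with the indicated signals. A turn with signal $s$ and uniform tie-break $r\in[0,1]$ is served at time
$$\nu(>s)+r\,\nu(=s).$$
Turns then arrive at unit rate. The same formula gives the time of a deviating student, who has no effect on anyone else.

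Begin with all goods open, and let each turn take the first entry on its list whose goods are all open. Enrollments are continuous in time. When an open good reaches capacity, close it and continue. After finitely many stages, this defines closing times $T(g)\in(0,\infty]$. Good $g$ is open exactly at times before $T(g)$, and it is full if $T(g)$ is finite.

**Lemma 1.** *For any profile there are cutoffs $p(g)\in[0,\infty)$ such that a turn finds $g$ open if its signal exceeds $p(g)$, and closed if its signal is below $p(g)$. If $p(g)>0$, then $g$ is full.*

*Proof.* Let $p(g)=\inf\{s\ge0:\nu(>s)<T(g)\}$, which is finite because $T(g)>0$. If $s>p(g)$, some $s'<s$ has $\nu(>s')<T(g)$. A turn with signal $s$ is then served by time $\nu(\ge s)\le\nu(>s')<T(g)$. If $0\le s<p(g)$, it is served no earlier than $\nu(>s)\ge T(g)$. In particular, $p(g)>0$ makes $T(g)$ finite. ∎

**Lemma 2.** *Let $p\ge0$. Suppose each student has a possibly random target bundle, and the mass targeting $g$ is at most $q(g)$, with equality if $p(g)>0$. Suppose each list has at most one entry, her entries make up her target, and each target good $g$ is listed at a signal of at least $p(g)$. Then students receive their targets, and any turn with signal below $p(g)$ finds $g$ closed.*

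*Proof.* Good $g$ cannot close until a mass $q(g)$ of turns listing it has been served, after which only a null set of such turns remains. Hence almost every turn receives its entry. If $p(g)>0$, then $g$ fills by time $\nu(\ge p(g))$, and a turn with a lower signal is served no earlier. ∎

The next lemma treats three mechanisms at once. Let $\kappa_p(C,d)$ be
$$\sum_{c\in C}p(c)+p(d),\qquad \max_{c\in C}p(c)+p(d),\qquad\text{or}\qquad F(p(c),p(d))$$
for LPSD, the whole-schedule variant, or a smooth rule, respectively. An absent course or dorm has price zero. Define demand and market clearing as in Definition 1, with $\kappa_p(x)$ in place of $p(x)$.

**Lemma 3.** *In each of the three mechanisms, market-clearing prices exist, and the equilibrium outcomes are exactly the demands at such prices.*

*Proof.* **Step One: Existence.** Let $z_g(p)$ be the mass demanding $g$, minus $q(g)$. The empty bundle is always affordable, so demand is well defined. Unless $b$ equals one of the finitely many numbers $\kappa_p(x)$, the affordable set is unchanged by small changes in $p$. By dominated convergence, $z$ is continuous.

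Choose $P$ so large that no bundle containing a good of price $P$ is ever affordable. By Brouwer's theorem, the map
$$p(g)\mapsto\min\{P,\max\{0,p(g)+z_g(p)\}\}$$
has a fixed point in $[0,P]^{\mathcal C\cup\mathcal D}$. No coordinate equals $P$, since that would give $z_g=-q(g)<0$. Thus $z_g\le0$, with equality when $p(g)>0$.

**Step Two: From Prices to Equilibrium.** Given market-clearing $p$, let each student target her demand, using the smallest signals allowed in Lemma 2. These respect her budget, and she receives her demand. Any deviation obtains $g$ only with a signal of at least $p(g)$, so it yields only affordable bundles. Hence no deviation is profitable.

**Step Three: From Equilibrium to Prices.** Given an equilibrium, take $p$ from Lemma 1. Every bundle that a student with budget $b$ can receive satisfies $\kappa_p(x)\le b$. For almost every $b$, her demand costs strictly less than $b$. She can then obtain it with certainty by listing only its goods and signaling slightly above their cutoffs. By (A2), any best response gives her that bundle with probability one. The outcome is feasible and goods with positive prices are full, so $p$ clears the market. ∎

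## Appendix B: Omitted Proofs

### PROOF OF PROPOSITION 1

The first two claims are Lemma 3. For the last, let a student who demands $(c,d)$ send $s=p(c)$ for courses and $b-s\ge p(d)$ for dorms, listing only her demand. Lemma 2 applies.

Any course open at her turn has price at most $s$, so it is affordable together with $d$. By separability, $c$ is her favorite open course option, counting the option of no course. Likewise, any open dorm has price at most $b-s$, so $d$ is her favorite open dorm option. Replacing the lists by truthful rankings of all acceptable goods therefore changes no pick and no closing time. The profile is an equilibrium by Step Two of Lemma 3. ∎

### PROOF OF PROPOSITION 2

We first show, as in Gao's proof, that no good closes strictly inside the time interval of a signal. If one did, a positive mass of students sending that signal would obtain it with positive probability. Each would also arrive too late with positive probability, contradicting determinism.

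So at each signal, used or not, each good is open with probability zero or one. Call a bundle *obtainable* if all its goods are open at a common signal. By separability and equilibrium, every student holds her favorite obtainable bundle.

Every dorm is open at signal $1$, and every course is open at signal $S$. For each dorm option, including no dorm, record the highest signal at which it is open. Let $s_1<\dots<s_L=S$ be the distinct values, so $L\le|\mathcal D|+1$. Let $\ell(d)$ be the index of the value for $d$, and let $\ell(c)$ be the least $j$ such that $c$ is open at $s_j$. Then
$$(C,d)\text{ is obtainable}\iff \ell(c)\le\ell(d)\text{ for all }c\in C.$$

Define $\varphi(1)=0$, $\varphi(j+1)=k\varphi(j)+1$ and $B=k\varphi(L)$. Set
$$p(c)=\varphi(\ell(c)),\qquad p(d)=B-k\varphi(\ell(d)).$$
The option of no dorm has price zero. A good with a positive price is closed at some signal, so it is full.

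An obtainable bundle costs at most $k\varphi(\ell(d))+p(d)=B$. Any other bundle costs at least $\varphi(\ell(d)+1)+p(d)=B+1$. If $L=1$, all bundles are obtainable and free, and we are done. Otherwise, divide prices by $B$ and observe that
$$B=k+k^2+\dots+k^{L-1}<(k+1)^{L-1}\le(k+1)^{|\mathcal D|}.\qquad ∎$$

### PROOF OF PROPOSITION 3

For nonempty $A\subseteq X$, let $e_g(A)$ be the mass of students whose favorite bundle in $A$ contains $g$. Exclude the finitely many hyperplanes $q(g)=e_g(A)$.

By Proposition 2, enrollments in a deterministic equilibrium equal $e_g(A)$, where $A$ is the set of bundles costing at most $1$. Off the hyperplanes, no good is full. All prices are therefore zero, and $A=X$. ∎

### PROOF OF THEOREM 1

By Proposition 1, an equilibrium exists, and in any equilibrium $\pi_i$ is the distribution of $x_i(b)$ at some market-clearing $p$. The next three steps follow Nguyen, Teytelboym and Vardi (2025) and Budish (2011).

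**Efficiency.** Suppose a feasible $\pi'$ dominates $\pi$ for every student. Demand $x_i(b)$ weakly improves as $b$ rises. Arranging bundles from worst to best, represent $\pi_i'$ as the distribution of a bundle $y_i(b)$ that also weakly improves with $b$. Dominance gives $u_i(y_i(b))\ge u_i(x_i(b))$ for almost every $b$. Where the two bundles differ, $y_i(b)$ is strictly better, so
$$p(y_i(b))>b\ge p(x_i(b)).$$
Thus $\pi_i'$ has weakly higher expected cost than $\pi_i$, and strictly higher expected cost if $\pi_i'\ne\pi_i$. But the total cost of $\pi$ equals $\sum_gp(g)q(g)$ by market clearing, and the total cost of $\pi'$ is at most this by feasibility. Hence $\pi'=\pi$.

**Ex-ante envy.** For each $b$, the bundle $x_j(b)$ is affordable, so $u_i(x_i(b))\ge u_i(x_j(b))$. Budgets are identically distributed, so $\pi_i$ dominates $\pi_j$ for $i$.

**Ex-post envy.** The empty bundle is affordable and so is never envied. Any other assigned bundle has at most $k+1$ goods and costs at most $1+\epsilon$. Without its most expensive good, it costs at most $(1+\epsilon)k/(k+1)\le1$. Every student can afford what remains, so nobody envies it.

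**Deterministic equilibria of PSD.** Take the prices from Proposition 2. When $\epsilon\le(k+1)^{-|\mathcal D|}$, every budget in $[1,1+\epsilon]$ affords exactly the bundles costing at most $1$. Each student therefore demands her PSD bundle at every budget. These prices clear the market, and Proposition 1 applies. ∎

### PROOF OF THEOREM 2

Suppose statement 2 holds. By Lemma 3, an equilibrium assigns demands at some market-clearing $p$. Put $\tilde p(c)=f_c(p(c))$ and $\tilde p(d)=f_d(p(d))$. A bundle is affordable exactly when $\tilde p(x)\le h(b)$, and every good with positive $\tilde p$ is full. The efficiency step of Theorem 1 now applies with $\tilde p$ and $h(b)$.

Conversely, suppose statement 1 holds for separable preferences. Let
$$U=\{(s,t)\in\mathbb R_+^2:1<F(s,t)<1+\epsilon\},\qquad \rho=\frac{\partial F/\partial s}{\partial F/\partial t}.$$
Regard $U$ as the edge set of a bipartite graph between course signals and dorm signals.

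**Step One: Exchange Rates Cancel Around Cycles.** We claim that every simple cycle $s_1,t_1,\dots,s_N,t_N$, with indices taken modulo $N$, satisfies
$$\prod_j\rho(s_j,t_j)=\prod_j\rho(s_{j+1},t_j).\tag{1}$$
Suppose not. Reversing the cycle if necessary, let the right side be $\theta^N$ times the left, with $0<\theta<1$. Set $\alpha_1=1$ and $\alpha_{j+1}=\theta\alpha_j\rho(s_j,t_j)/\rho(s_{j+1},t_j)$, so that $\alpha_{N+1}=\alpha_1$. Choose $\beta_j$ with
$$\rho(s_j,t_j)\alpha_j>\beta_j>\rho(s_{j+1},t_j)\alpha_{j+1}.\tag{2}$$

For small $\eta>0$, create courses $c_j^-,c_j^+$ with prices $s_j$ and $s_j+\eta\alpha_j$, and dorms $d_j^-,d_j^+$ with prices $t_j$ and $t_j+\eta\beta_j$. Create $2N$ equally common types, each with two designated bundles:

| Type | $x$ | $y$ |
|---|---|---|
| $j$ | $(c_j^-,d_j^+)$ | $(c_j^+,d_j^-)$ |
| $j'$ | $(c_{j+1}^+,d_j^-)$ | $(c_{j+1}^-,d_j^+)$ |

By (2) and a first-order expansion of $F$, every type has $1<\kappa_p(x)<\kappa_p(y)<1+\epsilon$ when $\eta$ is small.

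Give each type additive values of $10$ for its two minus goods, $11$ for the plus good in $x$, $12$ for the plus good in $y$, and $0$ for other goods. Perturb these values slightly so that (A2) holds. Only two bundles are better than $x$, namely $y$ and the pair of the type's plus goods, and both cost at least $\kappa_p(y)$. So the type demands $x$ at every budget in $[\kappa_p(x),\kappa_p(y))$.

Set each capacity equal to total demand, which is positive. By Lemma 3, these demands are an equilibrium outcome. The $2N$ bundles $x$ contain each good exactly once, and so do the $2N$ bundles $y$. Moving the same small mass of each type from $x$ to $y$ is therefore a feasible Pareto improvement. This contradiction proves (1).

**Step Two: Integration.** By (1), there are positive functions $a_c,a_d$ on the two projections of $U$ such that
$$\rho(s,t)=a_c(s)/a_d(t)\quad\text{on }U.$$
To construct them, fix the value at one vertex of each component and extend along paths. Equation (1) makes the result independent of the path.

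The domain of $a_c$ is $[0,\bar s)$, where $F(\bar s,0)=1+\epsilon$. Since $U$ is relatively open, near each point of this domain we have $a_c(s)=\rho(s,t)a_d(t)$ for a fixed $t$. Thus $a_c$ is continuous. Just below $\bar s$ we may take $t=0$, so $a_c$ has a positive finite limit there. Extend it by that constant, do the same for $a_d$, and define
$$f_c(s)=\int_0^sa_c,\qquad f_d(t)=\int_0^ta_d.$$

For $b\in(1,1+\epsilon)$, the set $F=b$ is a curve in $U$ joining the two axes, with slope $-\rho$. Hence $f_c+f_d$ is constant on it. Call that constant $h(b)$. Every ray from the origin in $\mathbb R_+^2$ meets this curve, and both $F$ and $f_c+f_d$ increase strictly along each ray. So $h$ is strictly increasing and statement 2 holds. ∎

### PROOF OF PROPOSITION 4

For part 1, apply Lemma 3 with $\kappa_p(C,d)=\max_{c\in C}p(c)+p(d)$. This gives existence, and ordinal envy-freeness follows as in Theorem 1.

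In a Pareto improvement, every student whose bundle changes moves to one she could not afford. Total $\kappa_p$-cost therefore rises strictly. However, the course part of the total is unchanged if the mass holding each schedule is unchanged. The dorm part cannot rise, since dorms with positive prices are already full. This is a contradiction.

For part 2, let two courses and one dorm each have capacity $1/2$. Let
$$v(\{c_1\})=6,\qquad v(\{c_2\})=5,\qquad v(\{c_1,c_2\})=7,\qquad w(d)=3,$$
with empty choices worth zero. These preferences are strict.

The first half of the course queue takes both courses, and the first half of the dorm queue takes $d$. If these halves differ, equal positive masses hold $\{c_1,c_2\}$ and $\{d\}$, with utilities $7$ and $3$. Giving them $\{c_1,d\}$ and $\{c_2\}$ instead yields $9$ and $5$. So efficiency requires the halves to coincide. ∎

### PROOF OF THEOREM 3

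Let $\Lambda(p)$ be the set of lotteries over $X$ with expected cost at most $1$, and let $D_i(p)$ be student $i$'s best lotteries in $\Lambda(p)$.

**Step One: Welfare.** Take an equilibrium $\pi$ and its cutoffs $p$ from Lemma 1. A realized bundle costs at most the realized budget, so $\pi_i\in\Lambda(p)$. A student can obtain any lottery of expected cost below $1$ by drawing a bundle from it, together with a budget slightly above that bundle's price, and signaling above the cutoffs. Mixing with the empty bundle shows that such lotteries are dense in $\Lambda(p)$. Hence $\pi_i\in D_i(p)$. Since every $\pi_j$ lies in $\Lambda(p)$, there is no envy.

Any lottery strictly better than $\pi_i$ costs more than $1$, and hence more than $\pi_i$. Suppose an equally good lottery were cheaper than $\pi_i$. It would cost less than $1$, so it must give $i$ her first choice with certainty, as otherwise she could profitably mix in that choice. By (A2), it would then equal $\pi_i$, a contradiction.

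A Pareto improvement would therefore cost more in total than $\pi$, whose total cost is $\sum_gp(g)q(g)$. It cannot be feasible.

**Step Two: Existence.** The correspondence $\Lambda$ is continuous because the empty bundle is free. So $D_i$ has nonempty convex values and a closed graph, and by (A1) its graph in $i$ is measurable for each $p$.

We use the following result of Aumann (1965, 1976). If a uniformly bounded correspondence into a Euclidean space has these properties, then the integrals of its measurable selections form a correspondence in $p$ with nonempty convex values and a closed graph. Thus aggregate excess demand $Z(p)$ has nonempty convex values and a closed graph.

Take $P>1/\min_gq(g)$. On the product of $[0,P]^{\mathcal C\cup\mathcal D}$ with a box containing all excess demands, Kakutani's theorem gives a fixed point of
$$(p,z)\mapsto\Big(\arg\max_{p'}\,p'\cdot z\Big)\times Z(p).$$
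If $z_g>0$, then $p(g)=P$, so demand for $g$ is at most $1/P<q(g)$, a contradiction. If $z_g<0$, then $p(g)=0$. Hence some measurable selection $\pi_i\in D_i(p)$ clears the market.

Let each student draw a bundle $x$ from $\pi_i$, take the budget $p(x)$, and list each $g\in x$ alone at signal $p(g)$. By Lemma 2, she receives $x$, and every deviation yields a lottery in $\Lambda(p)$. This is an equilibrium. ∎

### PROOF OF THEOREM 4

A budget matters only through $\lfloor b/\delta\rfloor$, so existence follows from Nash's theorem for finite games. Fix an equilibrium, and break ties by an independent uniform number for each turn. Let $N_g(s)$ be the number of seats of $g$ taken at signals of at least $s$.

**Step One: Concentration.** Deleting one turn from a queue leaves the remaining seats, at every later point, either unchanged or larger by one seat of one good. This follows by induction on later turns. A turn changes its pick only to take the extra seat, and then the seat it would otherwise have taken, if any, becomes the extra one.

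A student has at most $k$ turns in a market. Whatever she does, $N_g(s)$ therefore lies between its value without her and that value plus $k$. So changing her signals, lists and tie-breaks changes $N_g(s)$ by at most $k$.

McDiarmid's (1989) inequality states that a function of $n$ independent inputs, each able to change it by at most $k$, exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/(nk^2))$. Hence
$$\Pr\big[N_g(s)\ge\mathbb EN_g(s)+\Gamma-k\big]\le n^{-2}.\tag{3}$$

**Step Two: Prices.** Let $\sigma(g)$ be the least nonnegative multiple $s$ of $\delta$ such that either $\mathbb EN_g(s)\le q(g)-\Gamma$ or $s>1+\epsilon$. Put $p(g)=\max\{\sigma(g)-\delta,0\}$.

If $p(g)>0$, then $\mathbb EN_g(p(g))>q(g)-\Gamma$. In expectation, fewer than $\Gamma$ seats of $g$ are then empty or taken at a signal below $p(g)$. This proves the claim about empty seats. It also shows that, in expectation, at most $m\Gamma$ students receive a bundle costing more than their budget.

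Write $V_i(b)=\max\{u_i(x):p(x)\le b\}$ for $b\ge0$. Only those students can exceed $V_i(b_i)$, so
$$\sum_i\mathbb E\big(u_i(\hat x_i)-V_i(b_i)\big)^+\le m\Gamma.\tag{4}$$

**Step Three: A Deviation.** Put $\eta=(k+1)\delta\le\epsilon\le1$. Let student $i$ target her favorite bundle costing at most $b_i-\eta$, and list each of its goods alone at signal $\sigma(g)$. These signals sum to at most $b_i$. In particular, each is at most $1+\epsilon$, so $\mathbb EN_g(\sigma(g))\le q(g)-\Gamma$ for each target good.

By (3), with probability at least $1-(k+1)/n^2$, every target good has $N_g(\sigma(g))<q(g)-k$ under equilibrium play. Her deviation changes these counts by at most $k$, so on this event she receives her target. Since the deviation is unprofitable,
$$\mathbb Eu_i(\hat x_i)\ge\mathbb EV_i(b_i-\eta)-\frac{k+1}{n^2}.$$
As $V_i$ takes values in $[0,1]$,
$$\mathbb E\big[V_i(b_i)-V_i(b_i-\eta)\big]=\frac1\epsilon\left(\int_{1+\epsilon-\eta}^{1+\epsilon}V_i-\int_{1-\eta}^{1}V_i\right)\le\frac\eta\epsilon.$$
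Combining these two bounds with (4) and the identity $|a|=-a+2a^+$ gives
$$\frac1n\sum_i\mathbb E\big|u_i(\hat x_i)-V_i(b_i)\big|\le\frac\eta\epsilon+\frac{k+1}{n^2}+\frac{2m\Gamma}{n}\le\frac{(k+1)\delta}{\epsilon}+\frac{3m\Gamma}{n}.\qquad ∎$$
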